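\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\Z}{\mathcal Z}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On balanced non-monotone and unbounded games on compacta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Radul, an upper-semicontinuous capacity on a compactum has a non-empty core if and only if it is balanced. We extend this theorem to real-valued games which need not be monotone, non-negative or bounded. The core consists of signed regular Borel measures, and only the classical finite balancedness inequalities are used. The coalitions are Borel sets which include the zero sets and are closed under complements. The game has to satisfy a one-sided regularity condition and a Baire category condition called tameness. Capacities satisfy both, and on a metrizable compactum every game which is Borel on closed sets is tame. Neither condition can be omitted. We also construct, on every infinite compactum, an exact capacity which is not strongly exact. This solves a problem of Radul.
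\end{abstract}

\maketitle

\section{Introduction}

The core of a cooperative game is the set of those distributions of the total worth which give every coalition at least its own worth. For finitely many players, Bondareva \cite{Bond} and Shapley \cite{Shap} proved that the core is non-empty exactly when the game is balanced. Radul \cite{Rad} obtained a topological version of this theorem. There the players form a compactum, the game is an upper-semicontinuous normed capacity in the sense of \cite{NZ}, and the core consists of probability measures. Such games are monotone and take values in $[0,1]$.

On an infinite set without topology one usually takes the core of bounded finitely additive set functions. When the coalitions form a field, balancedness characterizes its non-emptiness for non-negative games \cite{Sch} and for games bounded below (\cite{BP1}, see also \cite{MM}, \cite{CP1}). The criterion can fail if the game is not bounded below \cite{BP1}, and it can fail for bounded games if the coalitions do not form a field (\cite{BP1}, \cite{CP2}). Countably additive cores were studied in \cite{Kan}, \cite{Par}, \cite{BP2}, \cite{CP2}. The most general criteria, due to Bartl and Pint\'er \cite{BP2} and to Cornet and Pint\'er \cite{CP2}, apply to all games. They replace balancedness by a stronger asymptotic condition, which involves the closure of a cone in a topology determined by the admissible measures.

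Our aim is to show that on a compactum the classical finite inequalities suffice for a large class of signed, non-monotone and unbounded games, and that they yield a regular $\sigma$-additive measure. The family of coalitions has to contain the zero sets and to be closed under complements, but it need not be a field. We make two assumptions on the game. \emph{Regularity} says that the worth of a coalition is almost reached on some nearby zero or cozero sets. \emph{Tameness} is a weak measurability condition on the worth of closed coalitions, and it takes the place of boundedness. In Section 2 we prove that a tame regular game has a non-empty core if and only if it is balanced (Theorem \ref{main}). The main point is that an additive majorant of a tame game is automatically bounded on the zero sets which miss a certain finite set, and can then be corrected to a measure.

In Section 3 we recover Radul's theorem and derive versions for Borel games on metrizable compacta and for games on Tychonoff spaces which are lower-semicontinuous in the compact-open topology. We also show that on a $\sigma$-algebra the boundedness assumption of \cite{BP1} can be replaced by the Baire property along disjoint sequences. In Section 4 we characterize the tame games for which the criterion remains valid after taking maxima with tame regular games, and we show that neither of our two assumptions can be omitted. One of the examples solves Problem 1 of \cite{Rad2} in the negative.

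\section{Balanced games}

A compactum is a non-empty compact Hausdorff space, and $X$ is a compactum unless stated otherwise. We write $\Cl A$, $\Int A$, $\partial A$ and $\chi_A$ for the closure, the interior, the boundary and the characteristic function of $A\subset X$. The constant function with value $c$ is denoted by $c_X$. The family of closed subsets of $X$ is $\F(X)$, and the family of zero sets (closed $G_\delta$-sets) is $\Z(X)$. Their complements, the open $F_\sigma$-sets, are called cozero sets. For metrizable $X$ we have $\Z(X)=\F(X)$.

A \emph{measure} is a finite signed regular Borel measure, and $|\mu|$ is the variation of a measure $\mu$. We identify the family $2^{\N}$ of subsets of $\N=\{1,2,\dots\}$ with the Cantor set.

Let $\D$ be a family of Borel subsets of $X$ which contains $\Z(X)$ and is closed under complements. Its members are called coalitions. The main examples are the family of all Borel sets and the family of all sets which are open or closed. A \emph{game} on $X$ is any function $v:\D\to\R$ with $v(\emptyset)=0$.

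\begin{df}\label{bal}
A game $v$ is balanced if $\sum_{i=1}^n\lambda_iv(A_i)\le v(X)$ whenever $\lambda_i\ge0$, $A_i\in\D$ and $\sum_{i=1}^n\lambda_i\chi_{A_i}=1_X$. The core of $v$ is the set of all measures $\mu$ such that $\mu(X)=v(X)$ and $\mu(A)\ge v(A)$ for every $A\in\D$.
\end{df}

A \emph{pair for} a Borel set $B$ is a pair $(K,L)$ of compact sets with $K\subset B$ and $L\subset X\setminus B$. We denote by $\Sep(K,L)$ the family of all zero or cozero sets $C$ such that $K\subset\Int C$ and $L\cap\Cl C=\emptyset$. By the Urysohn Lemma this family contains a zero set. It decreases when $K$ and $L$ increase. In particular, the families given by two pairs for the same set $B$ have a common member.

\begin{df}\label{reg}
A game $v$ is regular at $B\in\D$ if for every pair $(K,L)$ for $B$ and every $\e>0$ there is $C\in\Sep(K,L)$ with $v(C)>v(B)-\e$.

It is lower-semicontinuous at $B$ if for every $\e>0$ there is a pair $(K,L)$ for $B$ such that $v(C)>v(B)-\e$ for all $C\in\D$ with $K\subset C\subset X\setminus L$.

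The game is regular (lower-semicontinuous) if it is so at every coalition.
\end{df}

The second property is lower semicontinuity in the compact-open topology on characteristic functions. It implies the first one by the preceding remark. Every measure has both properties.

\begin{df}\label{tame}
A game $v$ is tame if, for every $Z\in\Z(X)$ and every sequence $(Z_n)$ of pairwise disjoint relatively clopen subsets of $Z$, the function
$$T\mapsto v\Bigl(Z\setminus\bigcup_{n\in T}Z_n\Bigr)$$
is bounded below on some non-meager subset of $2^{\N}$ with the Baire property.
\end{df}

The sets $Z^T=Z\setminus\bigcup_{n\in T}Z_n$ are closed $G_\delta$-sets, so they are coalitions.

\begin{lemma}\label{suff}
A game $v$ is tame in each of the following cases:
\begin{enumerate}
\item $v$ is bounded below on $\Z(X)$;
\item $v$ is lower-semicontinuous at every zero set;
\item $X$ is metrizable and the restriction of $v$ to $\F(X)$ is a Borel function for the Vietoris topology.
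\end{enumerate}
\end{lemma}

\begin{proof}
Case (1) is obvious. In case (2) take a pair $(K,L)$ for $Z^{\N}$ corresponding to $\e=1$. The compact set $L\cap Z$ is covered by the sets $Z_n$, hence by $Z_1,\dots,Z_k$ for some $k$. Thus $v(Z^T)>v(Z^{\N})-1$ on the open set of all $T\supset\{1,\dots,k\}$.

In case (3) the space $\F(X)$ is metrizable, with $\emptyset$ as an isolated point. The map $T\mapsto Z^T$ is the pointwise limit of the continuous maps $T\mapsto Z^{T\cap\{1,\dots,k\}}$, so it is Borel. Hence the sets $\{T\mid v(Z^T)\ge-k\}$, $k\in\N$, are Borel. They cover $2^{\N}$, so one of them is non-meager.
\end{proof}

Let $S$ be the linear span of $\{\chi_A\mid A\in\D\}$. For a linear functional $m$ on $S$ we write $m(A)$ instead of $m(\chi_A)$. We call $m$ a \emph{majorant} of $v$ if $m(X)=v(X)$ and $m(A)\ge v(A)$ for all $A\in\D$. No continuity of $m$ is required. A game which has a majorant is clearly balanced. For $f\in S$ put
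$$p_v(f)=\sup\Bigl\{\sum_{i=1}^n\lambda_iv(A_i)+c\,v(X)\Bigm| f=\sum_{i=1}^n\lambda_i\chi_{A_i}+c_X,\ \lambda_i\ge0,\ A_i\in\D,\ c\in\R\Bigr\}.$$
Every $f\in S$ has such a representation, because $-\chi_A=\chi_{X\setminus A}-1_X$. A linear functional $m$ is a majorant if and only if $m\ge p_v$.

The next lemma is the usual Hahn--Banach step (compare \cite{Sch}, \cite{Rad}, \cite{CP2}), and it does not use the topology of $X$. We apply the Mazur--Orlicz Theorem \cite{MO} in the following form. If $q$ is a sublinear functional on a real linear space and $H$ is a non-empty convex set, then there is a linear functional $l\le q$ with $\inf_Hl=\inf_Hq$.

\begin{lemma}\label{HB}
A balanced game $v$ has a majorant. Moreover, for every non-empty convex set $H\subset S$ there is a majorant $m$ with $\sup_Hm=\sup_Hp_v$.
\end{lemma}

\begin{proof}
Let $\sum\lambda_i\chi_{A_i}+c_X=0$ with all $\lambda_i>0$. Then $c\le0$. If $c=0$, all $A_i$ are empty. If $c<0$, we divide by $-c$ and use balancedness. In both cases $\sum\lambda_iv(A_i)+c\,v(X)\le0$, so $p_v(0)=0$. The functional $p_v$ is superadditive, positively homogeneous and never equal to $-\infty$. It is finite because $p_v(f)+p_v(-f)\le0$. Apply the Mazur--Orlicz Theorem to $q=-p_v$ and put $m=-l$.
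\end{proof}

The following category argument is of a kind familiar from the theory of automatic continuity (see \cite{Chr}).

\begin{lemma}\label{cat}
Let $a:2^{\N}\to\R$ be finitely additive and bounded above on a non-meager set with the Baire property. Then $\sup_n|a(\{n\})|<\infty$.
\end{lemma}

\begin{proof}
The given set is comeager in a basic open set $\{T\mid T\cap\{1,\dots,k\}=T_0\}$. Put $I=\{n\mid n>k\}$. By additivity, $a$ is bounded above on a comeager subset of $2^I$. The map $T\mapsto I\setminus T$ is a homeomorphism of $2^I$, and $a(T)=a(I)-a(I\setminus T)$. Hence $|a|\le M$ on a comeager set $G\subset2^I$ for some $M$. For $n\in I$ the map $T\mapsto T\triangle\{n\}$ is also a homeomorphism, so there is $T\in G$ with $T\triangle\{n\}\in G$. Therefore $|a(\{n\})|\le2M$ for all $n>k$.
\end{proof}

For a finite set $E\subset X$ put $\Z_E=\{F\in\Z(X)\mid\partial F\cap E=\emptyset\}$. This family is closed under finite unions and intersections. It contains $X$ and all zero sets which miss $E$.

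\begin{lemma}\label{bound}
Let $m$ be a majorant of a tame game $v$. Then $m$ is bounded on $\Z_E$ for some finite set $E\subset X$.
\end{lemma}

\begin{proof}
We first show that the sequence $m(F_n)$ is bounded whenever the zero sets $F_n$ lie in pairwise disjoint open sets $O_n$. Choose cozero sets $W_n$ with $F_n\subset W_n\subset O_n$ and put $Z=X\setminus\bigcup_n(W_n\setminus F_n)$. This is a zero set, and $F_n=Z\cap W_n$ is clopen in $Z$. Let $Z^T=Z\setminus\bigcup_{n\in T}F_n$. The number $a(T)=m(Z)-m(Z^T)$ is the value of $m$ at the characteristic function of $\bigcup_{n\in T}F_n$, so $a$ is finitely additive. Also $a(T)\le m(Z)-v(Z^T)$. By tameness and Lemma \ref{cat}, the numbers $a(\{n\})=m(F_n)$ are bounded.

It follows that every $x\in X$ has an open neighborhood $V_x$ such that $m$ is bounded on the zero sets contained in $V_x\setminus\{x\}$. Suppose not, and put $G_1=X$. Given an open neighborhood $G_n$ of $x$, choose a zero set $F_n\subset G_n\setminus\{x\}$ with $|m(F_n)|\ge n$. Then choose disjoint open subsets $O_n\supset F_n$ and $G_{n+1}\ni x$ of $G_n$. The sets $O_n$ are pairwise disjoint, which contradicts the first step.

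For each $x$ take a zero set $P_x\subset V_x$ with $x\in\Int P_x$. There is a finite set $E$ with $X=\bigcup_{x\in E}P_x$. Let $F$ be a zero set which misses $E$. The inclusion-exclusion formula for $F=\bigcup_{x\in E}(F\cap P_x)$ writes $\chi_F$ as a signed sum of $2^{|E|}-1$ characteristic functions of zero sets. Each of these sets lies in $V_x\setminus\{x\}$ for some $x\in E$. Hence $|m(F)|\le R$ with $R$ independent of $F$.

Finally, let $F,F'\in\Z_E$ and $F\cap E=F'\cap E$. Then $F\cap U=F'\cap U$ for some cozero set $U\supset E$. Thus $\chi_F-\chi_{F'}=\chi_{F\setminus U}-\chi_{F'\setminus U}$ and $|m(F)-m(F')|\le2R$. Since $E$ has finitely many subsets, $m$ is bounded on $\Z_E$.
\end{proof}

A regular modular function of finite norm on the open and closed sets of a compactum is known to be a measure (see \cite[Remark 5.11]{But}). The replacement of an additive set function by a $\sigma$-additive one was used for cores of capacities in \cite{Par}. Our functional $m$ has no regularity, and it is only known to be bounded on the lattice $\Z_E$. We show that it differs from a measure by a boundary term.

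\begin{lemma}\label{rep}
Let $E\subset X$ be finite, and let $m$ be a linear functional on $S$ which is bounded on $\Z_E$. Then there are a measure $\mu$ and a non-negative measure $\rho$ such that
$$|m(F)-\mu(F)|\le\rho(\partial F)\quad\text{for every }F\in\Z_E.$$
\end{lemma}

\begin{proof}
Call a zero set $N$ \emph{null} if $N\cap E=\emptyset$ and $m(F)=0$ for every zero set $F\subset N$. By inclusion-exclusion, finite unions of null sets are null. If zero sets $F$ and $F'$ coincide outside a null set $N$, then $m(F)=m(F')$, because $\chi_F-\chi_{F'}=\chi_{F\cap N}-\chi_{F'\cap N}$.

A \emph{bracket} is a pair $(U,Z)$ of a cozero set $U$ and a zero set $Z\supset U$ such that $Z\setminus U$ is null. In this case $Z\in\Z_E$. Let $\J$ be the family of all sets $A$ such that $U\subset A\subset Z$ for some bracket $(U,Z)$, which we then call a bracket of $A$. The family $\J$ is closed under complements and finite unions, so it is a field.

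Let $\varphi\in C(X)$. All but countably many of the sets $\varphi^{-1}(t)$ are null. Indeed, only finitely many of them meet $E$. If uncountably many of the others were not null, there would be $\delta>0$ and infinitely many disjoint zero sets missing $E$, all with $m>\delta$ or all with $m<-\delta$. Their finite unions would contradict the boundedness of $m$ on $\Z_E$. So $(\{\varphi>t\},\{\varphi\ge t\})$ is a bracket for all but countably many $t$. This has two consequences.
\begin{itemize}
\item[(a)] Every continuous function is a uniform limit of $\J$-simple functions.
\item[(b)] If $K$ is closed and $O\supset K$ is open, there is a bracket with $K\subset U\subset Z\subset O$.
\end{itemize}

For $F\in\Z_E$ and $A\in\J$ with a bracket $(U,Z)$ put $m_F(A)=m(F\cap Z)$. This number does not depend on the bracket, since any two choices of $Z$ coincide outside a null set. The numbers $m_F(A)$ are uniformly bounded. Put
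$$\sigma(A)=\sup_{F\in\Z_E}m_F(A)-\inf_{F\in\Z_E}m_F(A).$$
Since $m_\emptyset=0$, we have $|m_F(A)|\le\sigma(A)$.

Let $A,A'\in\J$ be disjoint, with brackets $(U,Z)$ and $(U',Z')$. Then $Z\cap Z'$ is null and $(U\cup U',Z\cup Z')$ is a bracket of $A\cup A'$. Hence each $m_F$ is additive. Moreover, for $F,F'\in\Z_E$ the set $G=(F\cap Z)\cup(F'\cap Z')\in\Z_E$ satisfies $m_G(A)=m_F(A)$ and $m_G(A')=m_{F'}(A')$. Therefore the supremum and the infimum above are additive functions of $A$, and so is $\sigma$.

By (a), continuous functions can be integrated with respect to the bounded additive functions $m_X$ and $\sigma$. The Riesz Theorem gives a measure $\mu$ and a non-negative measure $\tau$ with
$$\int\varphi\,d\mu=\int\varphi\,dm_X,\qquad\int\varphi\,d\tau=\int\varphi\,d\sigma\qquad(\varphi\in C(X)).$$
We have $|\int\varphi\,d\mu|\le\int|\varphi|\,d\tau$, and hence $|\mu|\le\tau$.

Now take $F\in\Z_E$ and an open set $O\supset\partial F$. By (b) there is a bracket with $\partial F\subset U\subset Z\subset O$. Integrating a continuous function between $\chi_Z$ and $\chi_O$, we get $\sigma(U)\le\tau(O)$. The closed sets $F\setminus U$ and $\Cl(X\setminus F)\setminus U$ are disjoint. So there is a continuous function $\varphi:X\to[0,1]$ which equals $\chi_F$ on $X\setminus U$.

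The set $F\setminus Z=(\Int F)\setminus Z$ is an open $F_\sigma$-set. Thus $(F\setminus Z,F\setminus U)$ is a bracket of $F\setminus U$, and $m_X(F\setminus U)=m(F\setminus U)=m_F(X\setminus U)$. Consequently
$$m(F)=m(F\setminus U)+m_F(U),\qquad\int\varphi\,d\mu=m(F\setminus U)+\int\varphi\chi_U\,dm_X.$$
This gives $|m(F)-\int\varphi\,d\mu|\le2\sigma(U)\le2\tau(O)$. We also have $|\int\varphi\,d\mu-\mu(F)|\le|\mu|(U)\le\tau(O)$. Taking the infimum over $O$, we obtain the assertion with $\rho=3\tau$.
\end{proof}

\begin{lemma}\label{lim}
Let $m$ be a majorant of a tame game $v$. Then there is a measure $\mu$ with $\mu(X)=v(X)$ and the following property. For every Borel set $B$ and every $\e>0$ there is a pair $(K,L)$ for $B$ such that
$$|m(C)-\mu(B)|<\e\quad\text{and}\quad|\mu(C)-\mu(B)|<\e\quad\text{for all }C\in\Sep(K,L).$$
\end{lemma}

\begin{proof}
Take $E$, $\mu$ and $\rho$ from Lemmas \ref{bound} and \ref{rep}. Since $\partial X=\emptyset$, we have $\mu(X)=m(X)=v(X)$. Passing to complements, we see that $|m(C)-\mu(C)|\le\rho(\partial C)$ for every zero or cozero set $C$ with $\partial C\cap E=\emptyset$. Choose a pair $(K,L)$ for $B$ such that $E\subset K\cup L$ and $(|\mu|+\rho)(X\setminus(K\cup L))<\e$. If $C\in\Sep(K,L)$, then both $\partial C$ and $C\triangle B$ miss $K\cup L$. The two inequalities follow.
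\end{proof}

\begin{theorem}\label{main}
The core of a tame regular game on a compactum is non-empty if and only if the game is balanced.

More generally, for every tame balanced game $v$ there is a measure $\mu$ such that $\mu(X)=v(X)$ and $\mu(B)\ge v(B)$ for every coalition $B$ at which $v$ is regular.
\end{theorem}

\begin{proof}
Necessity. If $\mu$ belongs to the core and $\sum\lambda_i\chi_{A_i}=1_X$ with $\lambda_i\ge0$, then $\sum\lambda_iv(A_i)\le\sum\lambda_i\mu(A_i)=\mu(X)=v(X)$.

Sufficiency. Let $v$ be tame and balanced. It has a majorant $m$ by Lemma \ref{HB}. Let $\mu$ be the measure from Lemma \ref{lim}. Suppose that $v$ is regular at $B$. Fix $\e>0$ and take the pair $(K,L)$ for $B$ given by Lemma \ref{lim}. There is $C\in\Sep(K,L)$ with $v(C)>v(B)-\e$, and then
$$v(B)-\e<v(C)\le m(C)<\mu(B)+\e.$$
Hence $\mu(B)\ge v(B)$.
\end{proof}

\section{Special classes of games}

We first check that Theorem \ref{main} contains the theorem of \cite{Rad}. Let $\nu:\F(X)\to[0,1]$ be monotone, with $\nu(\emptyset)=0$ and $\nu(X)=1$. It is a \emph{capacity} if, in addition, $\nu(F)<a$ implies $\nu(G)<a$ for all closed subsets $G$ of some neighborhood of $F$. This last property will not be needed. Suppose that $\nu$ is balanced in the sense of \cite{Rad}, that is, $\sum\lambda_i\nu(A_i)\le1$ for all closed $A_i$ and all $\lambda_i\ge0$ with $\sum\lambda_i\chi_{A_i}\le1_X$. Extend $\nu$ to Borel sets by
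$$\nu_*(B)=\sup\{\nu(F)\mid F\in\F(X),\ F\subset B\}.$$
The game $\nu_*$ is non-negative, hence tame. It is regular: if $(K,L)$ is a pair for $B$ and $F\subset B$ is closed, then $\nu_*(C)\ge\nu(F)$ for every $C\in\Sep(K\cup F,L)$. It is balanced: if $\sum\lambda_i\chi_{B_i}=1_X$ and $A_i\subset B_i$ are closed, then $\sum\lambda_i\chi_{A_i}\le1_X$. By Theorem \ref{main} there is a measure $\mu\ge\nu_*\ge0$ with $\mu(X)=1$. This is a probability measure which dominates $\nu$.

Open coalitions are implicit in the condition of \cite{Rad}, since the slack $1_X-\sum\lambda_i\chi_{A_i}$ is a non-negative combination of characteristic functions of open sets. They cannot be left out of Definition \ref{bal}. Indeed, if $\sum\lambda_i\chi_{A_i}=1_X$ with closed $A_i$ and positive $\lambda_i$, then all $A_i$ are clopen. So on a connected compactum closed coalitions alone give no condition at all. The next theorem shows that the values on open sets only have to be finite. They need not be bounded, measurable or regular.

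\begin{theorem}\label{borel}
Let $X$ be a metrizable compactum and let $v:\F(X)\to\R$ be a Borel function with $v(\emptyset)=0$. Assume that for every closed $F$, every open $O\supset F$ and every $\e>0$ there is a closed set $G\subset O$ with $F\subset\Int G$ and $v(G)>v(F)-\e$. Then a measure $\mu$ with $\mu(X)=v(X)$ and $\mu\ge v$ on $\F(X)$ exists if and only if $v$ extends to a balanced game on the family of sets which are open or closed.
\end{theorem}

\begin{proof}
Necessity. Give each non-closed open set $U$ the worth $\mu(U)$. Then $\mu$ belongs to the core of the extension, so the extension is balanced.

Sufficiency. Every extension is tame by Lemma \ref{suff}. It is regular at each closed set $F$: for a pair $(K,L)$ for $F$, apply the assumption to $O=X\setminus L$. Now use the second part of Theorem \ref{main}.
\end{proof}

The definitions of a game, of balancedness and of lower semicontinuity make sense on any non-empty Tychonoff space. There a measure means a finite signed Borel measure whose variation is inner regular with respect to compact sets. Lower semicontinuity at $\emptyset$ and at the whole space is then a tightness condition.

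\begin{theorem}\label{tych}
The core of a lower-semicontinuous game $v$ on a Tychonoff space $X$ is non-empty if and only if $v$ is balanced.
\end{theorem}

\begin{proof}
Necessity is proved as before.

Sufficiency. Put $v'(C)=v(C\cap X)$ for the zero and cozero sets $C$ of the \v Cech--Stone compactification $\beta X$. The game $v'$ is balanced. It is lower-semicontinuous, since a pair for $C\cap X$ in $X$ is a pair for $C$ in $\beta X$. By Lemma \ref{suff} and Theorem \ref{main}, its core contains a measure $\mu$.

Let $B\in\D$ and $\e>0$, and let $(K,L)$ be a pair for $B$ given by the lower semicontinuity of $v$. We claim that
\begin{equation}\label{one}
\mu(D)\ge v(B)-\e\quad\text{for every Borel }D\subset\beta X\text{ with }K\subset D\subset\beta X\setminus L.
\end{equation}
For $\delta>0$ choose a pair $(K',L')$ for $D$ with $K'\supset K$, $L'\supset L$ and $|\mu|(\beta X\setminus(K'\cup L'))<\delta$. Any $C\in\Sep(K',L')$ gives $\mu(D)+\delta>\mu(C)\ge v(C\cap X)>v(B)-\e$. This proves \eqref{one}.

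Apply \eqref{one} to $B=\emptyset$ and to $B=X$. We obtain a compact set $Q\subset X$ such that $\mu(D)\ge-\e$ and $\mu(\beta X\setminus D)\ge\mu(\beta X)-\e$ for all Borel $D\subset\beta X\setminus Q$. Thus $|\mu|(\beta X\setminus Q)\le2\e$. Hence $|\mu|$ is concentrated on a $\sigma$-compact subset of $X$, and $\mu_0(D\cap X)=\mu(D)$ defines a measure $\mu_0$ on $X$. By \eqref{one} it belongs to the core of $v$.
\end{proof}

Lower-semicontinuous games can be unbounded below even on $[0,1]$. Every continuous function on the metric space of Borel sets modulo Lebesgue null sets which vanishes at $\emptyset$ defines such a game. This metric space is not compact, so it carries continuous functions which are unbounded below.

The category argument also applies without topology. For $\sigma$-algebras it gives the following extension of the theorem of Bartl and Pint\'er \cite{BP1}.

\begin{theorem}\label{sigma}
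Let $\Sigma$ be a $\sigma$-algebra on a non-empty set $\Omega$, and let $v:\Sigma\to\R$ satisfy $v(\emptyset)=0$. Assume that for every disjoint sequence $(A_n)$ in $\Sigma$ the function $T\mapsto v(\bigcup_{n\in T}A_n)$ has the Baire property or, more generally, is bounded below on a non-meager set with the Baire property. Then $v$ is balanced if and only if there is a bounded finitely additive function $m\ge v$ on $\Sigma$ with $m(\Omega)=v(\Omega)$.
\end{theorem}

\begin{proof}
If such $m$ exists, then $v$ is clearly balanced. Conversely, a balanced $v$ has a majorant $m$ by Lemma \ref{HB}. Lemma \ref{cat}, applied to $a(T)=-m(\bigcup_{n\in T}A_n)$, shows that $m$ is bounded on every disjoint sequence.

Suppose that $m$ is unbounded, and put $B_1=\Omega$. If $m$ is unbounded on the measurable subsets of $B_n$, choose $A\subset B_n$ with $|m(A)|>|m(B_n)|+n$. Then $|m|>n$ at both $A$ and $B_n\setminus A$, and $m$ is unbounded on the subsets of one of these two sets. Call that set $B_{n+1}$ and the other one $A_n$. The sets $A_n$ are disjoint and $|m(A_n)|>n$, a contradiction.
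\end{proof}

\section{Sharpness of the assumptions}

We return to compacta. Regularity can be relaxed by taking into account what finite collections of coalitions imply about the sets in $\Sep(K,L)$. Let $H(K,L)$ be the convex hull of $\{\chi_C\mid C\in\Sep(K,L)\}$.

\begin{df}
A game $v$ is regular in the mean if $\sup\{p_v(f)\mid f\in H(K,L)\}\ge v(B)$ for every coalition $B$ and every pair $(K,L)$ for $B$.
\end{df}

Since $p_v(\chi_C)\ge v(C)$, regular games are regular in the mean. For tame games no further relaxation is possible, if the criterion is to remain valid when regular demands are added.

\begin{theorem}\label{front}
The following conditions are equivalent for a tame game $v:\D\to\R$ on a compactum $X$:
\begin{enumerate}
\item $v$ is regular in the mean;
\item for every tame regular game $w:\D\to\R$ with $w(X)=v(X)$, the game $\max\{v,w\}$ has a non-empty core if and only if it is balanced.
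\end{enumerate}
If they hold, then $v$ itself has a non-empty core if and only if it is balanced.
\end{theorem}

\begin{proof}
Assume (1). Let $m$ be any majorant of $v$ and let $\mu$ be given by Lemma \ref{lim}. For $B\in\D$ and $\e>0$ take the pair $(K,L)$ from that lemma. Since $m\ge p_v$, we have
$$v(B)\le\sup_{H(K,L)}p_v\le\sup_{H(K,L)}m\le\mu(B)+\e.$$
So $\mu$ belongs to the core of $v$. Together with Lemma \ref{HB} this proves the last assertion. If $\max\{v,w\}$ is balanced, we take for $m$ one of its majorants. Then also $\mu\ge w$, by the proof of Theorem \ref{main}. This gives (2).

Now suppose that (1) fails. Then $b=\sup_{H(K,L)}p_v<v(B)$ for some coalition $B$ and some pair $(K,L)$ for $B$. The game $v$ is balanced. Otherwise we could add arbitrarily large multiples of a violating identity $\sum\lambda_i\chi_{A_i}-1_X=0$ to every representation, and $p_v$ would be identically $+\infty$. By Lemma \ref{HB} there is a majorant $m$ with $m(C)\le b$ for all $C\in\Sep(K,L)$. The measure $\mu$ from Lemma \ref{lim} then satisfies $\mu(B)\le b<v(B)$.

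Define $w(A)=\min\{m(A),\mu(A)\}$ for $A\in\D$. Then $w(X)=v(X)$, and $w$ is tame because $w\ge\min\{v,-|\mu|(X)\}$. By Lemma \ref{lim}, for every Borel set $D$ and every $\e>0$ there is a pair $(K',L')$ for $D$ such that
\begin{equation}\label{two}
w(C)>\mu(D)-\e\quad\text{for all }C\in\Sep(K',L').
\end{equation}
Since $w\le\mu$, it follows that $w$ is regular. The game $\max\{v,w\}$ has the majorant $m$, so it is balanced.

Suppose that its core contains a measure $\mu'$. We may enlarge the pair in \eqref{two} so that $|\mu'|(X\setminus(K'\cup L'))<\e$. Any $C\in\Sep(K',L')$ then gives
$$\mu'(D)>\mu'(C)-\e\ge w(C)-\e>\mu(D)-2\e.$$
Hence $\mu'\ge\mu$. As $\mu'(X)=\mu(X)$, we get $\mu'=\mu$, which contradicts $\mu(B)<v(B)$. So (2) fails.
\end{proof}

We next show that tameness cannot be omitted from Theorem \ref{main}. Let $X=[0,1]$, and let $g$ be a continuous function which has infinite variation on every non-degenerate interval. Put $m(\chi_I)=g(t)-g(s)$ for every interval $I$ with endpoints $s\le t$. This defines a linear functional on step functions. Extend it linearly to all simple Borel functions and put $v(B)=m(\chi_B)$.

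The game $v$ is additive, hence balanced. A measure in its core would dominate $v$ on every Borel set and on its complement, so it would equal $v$. This is impossible because $g$ has infinite variation. Nevertheless $v$ is regular. Let $(K,L)$ be a pair for $B$. If $K\cup L=X$, then $B$ is $\emptyset$ or $X$, and we take $C=B$. Otherwise choose a non-degenerate closed interval $J$ which misses $K\cup L$, and a finite union of closed intervals $C_0\in\Sep(K,L\cup J)$. Adding to $C_0$ finitely many disjoint closed subintervals of $J$, we obtain members of $\Sep(K,L)$ of arbitrarily large worth.

To see that regularity cannot be omitted, we use exact capacities. Following \cite{Rad2}, a capacity $\nu$ is \emph{exact} if there is a non-empty weak$^*$ closed convex set $\alpha$ of probability measures such that $\nu(F)=\inf\{\mu(F)\mid\mu\in\alpha\}$ for all closed $F$. It is \emph{strongly exact} if for every closed $F$ there is a probability measure $\mu$ with $\mu\ge\nu$ on $\F(X)$ and $\mu(F)=\nu(F)$. The two notions agree on finite spaces, and Problem 1 of \cite{Rad2} asks whether they always agree.

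\begin{theorem}\label{exact}
On every infinite compactum $X$ there is an exact capacity which is not strongly exact.
\end{theorem}

\begin{proof}
Choose a countably infinite discrete subspace $D\subset X$. Its points are isolated in $\Cl D$, so $F=(\Cl D)\setminus D$ is closed. It is non-empty by compactness. Fix $x_0\in F$ and partition $D$ into sets $I_n$ with $|I_n|=2n-1$, $n\in\N$. Let $\mu_n$ be the uniform probability measure on $I_n\cup\{x_0\}$, and put $\nu(A)=\inf_n\mu_n(A)$ for closed $A$.

For closed $A$ the probability measures with $\mu(A)\ge\nu(A)$ form a closed convex set. Hence the infimum does not change if it is taken over the closed convex hull of the measures $\mu_n$. The function $\nu$ is upper-semicontinuous because each $\mu_n$ is. Thus $\nu$ is an exact capacity. We have $\nu(\Cl D)=1$ and $\nu(F)=\inf_n1/(2n)=0$.

Suppose that $\mu\ge\nu$ is a probability measure with $\mu(F)=0$. Then $\mu(D)=1$. Let $A_n$ consist of $n$ points of $I_n$ with the largest $\mu$-masses. Then
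$$\mu\Bigl(\bigcup_nA_n\Bigr)\ge\sum_n\frac n{2n-1}\,\mu(I_n)>\frac12.$$
So the closed set $G=(\Cl D)\setminus\bigcup_nA_n$ has $\mu(G)<1/2$. But $\mu_n(G)=1/2$ for every $n$, hence $\nu(G)=1/2$. This is a contradiction.
\end{proof}

Take in this construction the convergent sequence $X=\N\cup\{\infty\}$ and $D=\N$. Define a game on all subsets of $X$ by $v(\N)=1$ and $v(B)=\nu_*(B)$ for $B\ne\N$. It is monotone, takes values in $[0,1]$, and is regular at every coalition other than $\N$. The setwise limit of the measures $\mu_n$ along a free ultrafilter is a majorant of $v$, so $v$ is balanced. By the proof of Theorem \ref{exact} its core is empty. Thus the first assertion of Theorem \ref{main} can fail when regularity is lost at a single open coalition.

\end{document}
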